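# Sharp Regret Bounds without Policy Zones, with Application to Opportunistic Channel Access

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who explores an unknown system and then commits to a policy has worst-case regret of order $n^{2/3}$. Filippi, Cappé and Garivier showed that it can do much better inside a policy zone, a region of parameters sharing one optimal policy. We determine what is achievable at a typical parameter when nothing is known about such zones. The setting is any smooth finite-dimensional family of average-reward Markov decision processes, fully or partially observed, with bounded bias span. There is no gap, margin or mixing condition and no bound on the number of states.

We prove that planning with parameter error $\epsilon$ loses $O(\epsilon^2\log^2(1/\epsilon))$ per step on average over the parameter. The average regret of exploring and then committing is therefore $O(\sqrt n\log n)$. Replanning reduces it to $O(\log^3n)$ when the optimal policies themselves identify the parameter. All three rates are exact for this class, logarithms included. As an application, we extend the tiling approach to $N$ non-identical Gilbert–Elliott channels, with constants polynomial in $N$.

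## 1 Introduction

In opportunistic spectrum access, a secondary user looks for idle slots in channels licensed to other users. The best sensing policy depends on traffic statistics that must be learned. A simple design is to measure the channels for a while, plan once, and keep the resulting policy. The question is how long the measurements should last.

Filippi, Cappé and Garivier [6] study this question for parametric Partially Observed Markov Decision Processes (POMDPs). They divide the parameter space into finitely many policy zones and place frontier zones between them. Exploration ends when a confidence region fits in one of these tiles. The regret is $O(n^{2/3}\log^{1/3}n)$ in the worst case and $O(\log n)$ inside a policy zone. This suggests that typical parameters are much easier than the worst ones. However, the tiles must be constructed by hand. The method does not cover general POMDPs, and [6] leaves non-identical channels open.

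Later work mostly follows two lines.

- **Bounds that do not use the structure of the optimal policy.** For restless bandits, Ortner et al. [13] obtain regret $\tilde O(\sqrt n)$ with repeated planning. Wang, Huang and Lui [19] obtain $\tilde O(n^{2/3})$ with one commitment. For POMDPs, see [20] and [16]. The general Bayesian bounds for smooth families [1] and restless bandits [8] are also $\tilde O(\sqrt n)$.
- **Faster rates under additional structure.** The hypotheses include finitely many zones [4], conditions on the optimal actions [18], a margin condition [7], stability and curvature conditions [5], or linear dynamics with quadratic costs [11].

For ordinary bandits, averaging over a smooth prior is enough to give regret of order $\log^2n$ [9, 2]. We show that averaging also gives fast rates for general controlled systems, and we find those rates exactly.

| Quantity | Usual worst-case order | Average over the parameter |
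|---|---|---|
| Loss per step from planning with error $\epsilon$ | $\epsilon$ | $\epsilon^2\log^2(1/\epsilon)$ |
| Regret of exploring, then committing | $n^{2/3}$ | $\sqrt n\log n$ |
| Regret when optimal policies identify the parameter | $\sqrt n$ | $\log^3n$ |

The first row is the main result. It says that a typical small cube is an approximate policy zone: a policy that is optimal at one of its points is nearly optimal at all of them.

If all policies mixed uniformly fast, their values would have bounded second derivatives. The optimal value would be semiconvex, and a classical integration of second differences would give an average loss of order $\epsilon^2$. A bound on the bias span gives no such control, and our lower bound shows that the order $\epsilon^2$ is false in general. We work instead with second differences of the optimality equation at all dyadic scales. Two known ideas enter the proof: the total variance argument used in sample complexity bounds [3], and Marchaud's method of bounding first differences by second differences at larger scales [12].

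Section 2 recalls the channel model. Section 3 gives the general framework, the algorithms and the regret bounds. Section 4 applies them to channel access. The proofs are in the appendices.

## 2 Channel Access Model

We use the model of [6]. There are $N$ independent channels. Channel $i$ is a stationary Markov chain $X_t(i)\in\{0,1\}$, where $1$ means idle. It moves to state $1$ with probability $\alpha(i)$ from state $0$, and with probability $\beta(i)$ from state $1$.

In each slot the user senses $M$ channels and observes their states. Our results also hold if it may sense fewer. A sensed channel pays $B(i)X_t(i)$ and an unsensed channel pays $\lambda$, where $0\le\lambda\le B(i)\le1$. The unknown parameter is
$$\theta=(\alpha(i),\beta(i))_{i\le N}\in[\eta,1-\eta]^{2N},\qquad 0<\eta\le 1/4 .$$

Suppose a channel was last sensed $k$ slots ago and was found in state $y$. It is now idle with probability $p_k$, where
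$$p_0=y,\qquad p_{k+1}=\alpha+(\beta-\alpha)p_k. \tag{1}$$
For a channel that has never been sensed, we set $k=\infty$ and use the fixed point of (1). The pairs $(k(i),y(i))_{i\le N}$ form a countable information state, which can be updated without knowing $\theta$. There are infinitely many policy zones even for one channel [6].

## 3 Learning without Policy Zones

### 3.1 The Parametric POMDP Model

We describe the system by an information state $s\in\mathsf S$, which may be the whole history. Action $a\in\mathsf A$ earns mean reward $r_\theta(s,a)\in[0,1]$. It produces an observation $y$ in a finite set, with probability $p_\theta(y\mid s,a)$. The next state is a known function $\Phi(s,a,y)$. The sets $\mathsf S$ and $\mathsf A$ may be infinite, and all maps are assumed measurable. Write
$$P_\theta f(s,a)=\sum_yp_\theta(y\mid s,a)f(\Phi(s,a,y)),\qquad \operatorname{sp}f=\sup f-\inf f .$$

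As in [6], we regard the planning problem as solved. For each $\theta$ we have an optimal average reward $V^*_\theta$, a bias function $h_\theta$ and a stationary policy $\pi^*_\theta$ such that
$$G_\theta(s,a):=V_\theta^*+h_\theta(s)-r_\theta(s,a)-P_\theta h_\theta(s,a)\ge0,\qquad G_\theta(s,\pi^*_\theta(s))=0. \tag{2}$$
We do not require uniqueness, or any continuity of $h_\theta$ or $\pi_\theta^*$ in $\theta$.

The true parameter lies in a cube $\Theta\subset\mathbb R^d$. The cost of following $\pi_z^*$ for $m$ steps under parameter $\theta$ is
$$D_m(\theta,z)=\sup_s\ \mathbb E_{\theta,s}^{\pi_z^*}\sum_{t=1}^mG_\theta(S_t,A_t).$$
The largest such cost in a neighbourhood of $\theta$ is
$$W_m(\theta,\epsilon)=\sup\{D_m(\theta',z):\ \theta',z\in\Theta,\ \|\theta'-\theta\|_\infty\le\epsilon,\ \|z-\theta\|_\infty\le\epsilon\}.$$
It vanishes when the neighbourhood lies in one policy zone.

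### 3.2 The Algorithms

A default policy $\pi_0$ provides estimates $\hat\theta_t\in\Theta$. A *two-phase strategy* follows $\pi_0$ up to a stopping time $T$. It then follows $\pi_z^*$ until the horizon $n$, for a value $z$ chosen at time $T$.

We use three rules. The constants $H,L,\sigma\ge1$ are defined in Section 3.3, and $\kappa=dL\sigma$.

**Fixed rule.** Take $T=\min\{n,\lceil\kappa\sqrt{Hn}\log n\rceil\}$ and $z=\hat\theta_T$.

**Adaptive rule.** Put $\epsilon_t=\sigma\sqrt{2\log n/t}$ and $\Delta_t=\{\theta'\in\Theta:\|\theta'-\hat\theta_t\|_\infty\le\epsilon_t\}$. Take
$$T=n\wedge\inf\Big\{t\ge1:\ \sup_{\theta'\in\Delta_t}D_n(\theta',\hat\theta_t)\le t\Big\},\qquad z=\hat\theta_T.$$
This replaces the tiling test of [6]. Exploration ends once the largest plausible cost of committing is at most the time already spent.

**Replanning rule.** Use consecutive periods of lengths $1,2,4,\dots$ In each period follow $\pi_z^*$, where $z$ is estimated from the previous period. The first $z\in\Theta$ is arbitrary.

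### 3.3 Performance Analysis

The regret $R_n(\theta)$ is the expected reward of $\pi_\theta^*$ over $n$ steps minus that of the learner, from the same initial state. We write $\langle F\rangle$ for the uniform average of $F$ over $\Theta$. Under a prior with bounded density relative to the uniform law, the upper bounds are multiplied by the bound on the density. The symbol $\lesssim$ hides a universal constant.

The side of $\Theta$ is assumed to lie between $1/L$ and $1$. Let $\Theta^+$ be the cube obtained by adding a margin $1/L$ on every side.

**Assumption 1.** For every $\theta\in\Theta^+$, equation (2) holds with $\operatorname{sp}h_\theta\le H$.

**Assumption 2.** The functions $r_\theta$ and $p_\theta$ are twice continuously differentiable on $\Theta^+$. For all states, actions and coordinates $i,j$,
$$|\partial_jr_\theta|\le L,\qquad|\partial_i\partial_jr_\theta|\le L^2,\qquad\sum_y\frac{(\partial_jp_\theta)^2}{p_\theta}\le L^2,\qquad\sum_y|\partial_i\partial_jp_\theta|\le L^2,$$
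with the convention $0/0=0$.

**Assumption 3.** Under $\pi_0$, for all $\theta\in\Theta$, $t\ge1$ and $x>0$,
$$\mathbb P_\theta\big(\|\hat\theta_t-\theta\|_\infty>\sigma x/\sqrt t\big)\le2e^{-x^2}.$$

Assumption 1 limits the advantage of one initial state over another under optimal control. Individual policies, including optimal ones, may mix arbitrarily slowly. Assumption 2 concerns a single step of the system. Assumption 3 quantifies the consistency of the default policy required in [6].

**Theorem 1.** *Under Assumptions 1 and 2, for every $\epsilon>0$ there is a continuous function $\Lambda_\epsilon:\Theta\to[1,\infty)$ such that*
$$\langle\Lambda_\epsilon\rangle\lesssim\log^2(2+1/\epsilon)$$
*and, for all $\theta\in\Theta$ and $m\ge1$,*
$$W_m(\theta,\epsilon)\lesssim H+mH(dL\epsilon)^2\Lambda_\epsilon(\theta).$$

The proof is in Appendix A. Together with Assumption 3, the theorem gives
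$$\big\langle\mathbb E_\theta D_m(\theta,\hat\theta_t)\big\rangle\lesssim H+mH\kappa^2\,\frac{\log^2(2t)}t. \tag{3}$$
Thus the long-run loss of the estimated policy is on average of order $\log^2t/t$, although the estimation error is of order $1/\sqrt t$. Inequality (3) and the next two theorems are proved in Appendix B.

**Theorem 2.** *Let Assumptions 1–3 hold and let $n\ge3$.*

*(a) The fixed rule satisfies $\langle R_n\rangle\lesssim H+\kappa\sqrt{Hn}\log n$.*

*(b) The adaptive rule satisfies both*
$$\langle R_n\rangle\lesssim H+\kappa\sqrt{Hn}\log^{3/2}n\qquad\text{and}\qquad\sup_\theta R_n(\theta)\lesssim H+(H\kappa n)^{2/3}\log^{1/3}n.$$
*If $\pi_z^*=\pi_\theta^*$ for all $z\in\Theta$ with $\|z-\theta\|_\infty\le\varrho$, it also satisfies $R_n(\theta)\lesssim H+\sigma^2\varrho^{-2}\log n$.*

Part (b) recovers both guarantees of [6] without constructing any tile, and adds the average bound. The next theorem uses a quantitative form of the classical identifiability condition of adaptive control [10].

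**Theorem 3.** *Let Assumptions 1 and 2 hold. Suppose that Assumption 3 holds with $\pi_0$ replaced by any $\pi_z^*$, $z\in\Theta$, from any initial state. Then the replanning rule satisfies*
$$\langle R_n\rangle\lesssim H\kappa^2\log^3n\qquad(n\ge3).$$
*Moreover, $R_n(\theta)\le(\log n)^{3+o(1)}$ for almost every $\theta$.*

The logarithms in Theorems 1, 2(a) and 3 cannot be removed.

**Theorem 4.** *There is a model with $d=1$ that satisfies Assumptions 1 and 2, and satisfies Assumption 3 under every policy, in which the following hold for some constants $c,C>0$.*

*(a) $W_m(\theta,\epsilon)\ge c\,m\,\epsilon^2\log^2(1/\epsilon)-C$ for every $\theta\in\Theta$, $m\ge1$ and $\epsilon\le1/2$.*

*(b) Every two-phase strategy has $\langle R_n\rangle\ge c\sqrt n\log n-C$.*

*(c) Every strategy has $\langle R_n\rangle\ge c\log^3n-C$. Moreover, $\limsup_nR_n(\theta)/\log^3n>0$ for almost every $\theta$, even if the strategy depends on $n$.*

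*For each $n$, the two bounds on $\langle R_n\rangle$ also hold in a finite MDP, with constants $H,L,\sigma$ independent of $n$. In a second model satisfying Assumptions 1–3, every strategy has $\langle R_n\rangle\ge c\sqrt n-C$.*

The proof is in Appendix C. By part (c), logarithmic regret can be impossible at almost every parameter, even though information is free and the span is bounded. The last statement shows that, under Assumptions 1–3 alone, the fixed rule is within a factor $\log n$ of the best guarantee for any kind of strategy.

## 4 Application to Channel Access

### 4.1 Non-Identical Channels

In the model of Section 2, subtract $N\lambda$ from the reward, divide by $M$ and add $\lambda$. The result lies in $[0,1]$, and regrets are divided by $M$. Let $\pi_0$ visit the channels cyclically, sensing each one in two consecutive slots. Any remaining sensors are used arbitrarily.

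**Proposition 1.** *This model satisfies Assumptions 1–3 with*
$$d=2N,\qquad H=\frac N{M\eta},\qquad L=2\eta^{-3/2},\qquad\sigma^2=\frac{8N(1+2\log3N)}{\eta^2}.$$

The proof is in Appendix D. In the original units, Theorem 2(a) gives
$$\langle R_n\rangle\lesssim\eta^{-3}N^2\sqrt{M\log3N}\ \sqrt n\log n.$$
The benchmark is the exact optimal policy. The bandwidths are arbitrary, each channel may be positively or negatively correlated, and the planning problem is solved once.

The adaptive rule has worst-case regret $O(n^{2/3}\log^{1/3}n)$, logarithmic regret inside any policy zone, and average regret $O(\sqrt n\log^{3/2}n)$. All constants are polynomial in $N$ and $1/\eta$. This is the extension to the general model asked for in [6].

### 4.2 Correlated Channels and Sensing Errors

Consider a POMDP in the notation of [6], with finitely many hidden states and actions. Its transition probabilities are $Q_\theta(x,a;x')$, its observation is $f(X_t,A_t)$, and its reward is $r(X_t,A_t)\in[0,1]$. Sensing noise can be included in the hidden state.

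**Proposition 2.** *Suppose that, on a neighbourhood of $\Theta$, all entries of $Q_\theta$ are twice continuously differentiable and at least $\eta$. Suppose also that the initial law is fixed and has entries at least $\eta$. Then Assumptions 1 and 2 hold with $H=1/\eta$ and some finite $L$.*

This is also proved in Appendix D. Theorem 1 therefore covers such models of correlated channels, of imperfect sensing, and of primary users who react to the secondary user. Theorems 2 and 3 apply whenever the corresponding estimators exist.

## 5 Conclusion

Typical parameters are much easier than the worst ones, whether or not policy zones exist. For smooth families with bounded span, the exact average cost of a parameter error $\epsilon$ is $\epsilon^2\log^2(1/\epsilon)$, and the corresponding exploration length is $\sqrt n\log n$.

The lower bounds concern this general class. We have not determined the exact average regret for Gilbert–Elliott channels, which may be smaller. Like [6], we also take the solution of the planning problem as given and make no claim about computation time.

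## A Appendix: Proof of Theorem 1

Divide rewards by $H$ and multiply parameters by $L$. We may then assume that $H=L=1$, that $\Theta$ has side at least $1$, and that its margin is $1$. Write $g(\theta)=V_\theta^*$, and let $|v|$ be the $\ell^1$ norm. All constants in this appendix are universal.

### A.1 Occupation measures

Fix a true parameter $\theta'$ and a horizon $m$. Put $P=P_{\theta'}$ and $\delta=1/m$. A policy and an initial state define the occupation measure
$$\mu F=\frac1m\mathbb E_{\theta'}\sum_{t=1}^mF(S_t,A_t).$$
For a bounded function $f$ of the state, telescoping gives
$$|\mu(f-Pf)|\le\delta\operatorname{sp}f. \tag{4}$$
Define a seminorm by $\|f\|^2=\mu\big(P(f^2)-(Pf)^2\big)$.

**Lemma 1.** *If $\operatorname{sp}f\le4$ and $f-Pf=c+e$, where $c$ is a constant and $e$ is a function, then $\|f\|^2\lesssim\mu|e|+\delta$.*

*Proof.* We may assume $0\le f\le4$. By (4), $|c|\le\mu|e|+4\delta$. Applying (4) to $f^2$ gives
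$$\|f\|^2=\mu\big(P(f^2)-f^2\big)+\mu\big((f-Pf)(f+Pf)\big)\le16\delta+8\mu|c+e|.\qquad\square$$

We also need the usual first-order bounds. For $z,\theta'\in\Theta^+$ and $w=h_z-h_{\theta'}$, equation (2) gives
$$G_z-G_{\theta'}=g(z)-g(\theta')+w-Pw-\big[r_z-r_{\theta'}+(P_z-P)h_z\big].$$
By Cauchy–Schwarz, $\sum_y|\partial_jp|\le1$. The bracket is therefore at most $2|z-\theta'|$ in absolute value.

Integrating under $\pi^*_{\theta'}$ and letting $m\to\infty$ gives $g(z)\ge g(\theta')-2|z-\theta'|$. Hence $g$ is $2$-Lipschitz on $\Theta^+$. Integrating under $\pi_z^*$ then gives $D_m(\theta',z)\le2+4m|z-\theta'|$. In the original units,
$$W_m(\theta,\epsilon)\le H(2+8m\,dL\epsilon). \tag{5}$$

### A.2 Expansion of the optimality equation

Let $u_i=2^{-i}$. Fix $k\ge0$, put $u=u_k$, and fix a reference point $\theta\in\Theta$ with $|\theta'-\theta|\le u$. For $\|v\|_\infty\le1$, the subscript $v$ now denotes the parameter $\theta+v$. Put $w_v=h_v-h_0$, so that $\operatorname{sp}w_v\le2$. By (2),
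$$w_v-Pw_v=G_v-G_0-(g_v-g_0)+\big[r_v-r_0+(P_v-P)h_v-(P_0-P)h_0\big].$$
Expand the bracket at $\theta'$. With $\phi_j=\partial_jr_{\theta'}+(\partial_jP_{\theta'})h_0$, we obtain
$$w_v-Pw_v=G_v-G_0-(g_v-g_0)+\sum_jv_j\phi_j+\rho_v, \tag{6}$$
where
$$\rho_v=\sum_j(\theta+v-\theta')_j\,(\partial_jP_{\theta'})w_v+O\big((|v|+u)^2\big).$$
Since $\sum_y\partial_jp=0$, Cauchy–Schwarz bounds $|(\partial_jP_{\theta'})f|$ by $(P(f^2)-(Pf)^2)^{1/2}$. Therefore
$$\mu|\rho_v|\lesssim(|v|+u)\big(\|w_v\|+|v|+u\big). \tag{7}$$

The aim is to show that $\|w_v\|$ is nearly of order $|v|$, even if $w_v$ is not uniformly small.

### A.3 One coordinate

Fix a coordinate vector $e_j$. Define
$$q_i(\theta)=\frac{g(\theta+u_ie_j)+g(\theta-u_ie_j)-2g(\theta)}{u_i^2},\qquad c_i=\max(q_i,0),$$
$$\bar c_k=\sum_{i=0}^kc_i,\qquad b_k=(k+1)^2+\sqrt{(k+1)\bar c_k}.$$
These are continuous functions of $\theta$. They do not depend on $\mu$ or $\theta'$.

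**Lemma 2.** *For any occupation measure $\mu$, put $\ell=\mu G_0+\delta$. Then, for $v=\pm ue_j$,*
$$\|w_v\|\lesssim ub_k+\sqrt\ell,\qquad\mu G_v+\mu|\rho_v|\lesssim u^2(b_k+c_k)+\ell.$$

*Proof.* For $0\le i\le k$, let
$$x_i=1+\frac{\|w_{u_ie_j}\|+\|w_{-u_ie_j}\|}{u_i}.$$
Then $x_0\le3$, and (7) gives $\mu|\rho_{\pm u_ie_j}|\lesssim u_i^2x_i$. Add (6) for the two signs and integrate. The terms $\phi_j$ cancel, leaving
$$\mu G_{u_ie_j}+\mu G_{-u_ie_j}=2\mu G_0+u_i^2q_i+O(u_i^2x_i+\delta). \tag{8}$$
Both terms on the left are nonnegative. Each is therefore $\lesssim\ell+u_i^2(c_i+x_i)$.

Now take $i\ge1$, $v=\pm u_ie_j$ and $f=w_{2v}-2w_v=h_{2v}-2h_v+h_0$. The terms $\phi_j$ in (6) cancel again:
$$f-Pf=\text{constant}+G_{2v}-2G_v+G_0+\rho_{2v}-2\rho_v.$$
By Lemma 1,
$$\|f\|^2\lesssim\ell+u_i^2(c_i+c_{i-1}+x_i+x_{i-1}).$$
Since $2\|w_v\|\le\|w_{2v}\|+\|f\|$, it follows that
$$x_i\le x_{i-1}+C\Big(\sqrt\ell/u_i+\sqrt{c_i+c_{i-1}+x_i+x_{i-1}}\Big).$$
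Let $X=\max_{i\le k}x_i$. Summing over $i$ and using Cauchy–Schwarz gives
$$X\lesssim1+\sqrt\ell/u+\sqrt{(k+1)\bar c_k}+k\sqrt X.$$
Hence $X\lesssim b_k+\sqrt\ell/u$, which is the first claim. The second follows from (7), (8) and $u\sqrt\ell\le u^2+\ell$. $\square$

**Lemma 3.** $\langle b_k+c_k\rangle\lesssim(k+1)^2$.

*Proof.* Take $\theta'=\theta$ and the policy $\pi_\theta^*$, so that $\ell=\delta$. The left side of (8) is nonnegative, and $x_k\lesssim b_k+\sqrt\delta/u_k$. Letting $m\to\infty$ gives
$$q_k\ge-Cb_k\quad\text{on }\Theta,\text{ for every }k. \tag{9}$$

On any segment $[a,a']$ crossing $\Theta$ in direction $e_j$,
$$u_k^2\int_a^{a'}q_k(x)\,dx=\Big(\int_{a'}^{a'+u_k}-\int_a^{a+u_k}\Big)\big(g(x)-g(x-u_k)\big)\,dx\le4u_k^2.$$
The segment has length at least $1$, so $\langle q_k\rangle\le4$. With (9), this gives $\langle c_k\rangle\lesssim\langle b_k\rangle$.

The sequence $b_k$ is increasing. Summing over the scales and using Jensen's inequality,
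$$\langle\bar c_k\rangle\lesssim(k+1)\langle b_k\rangle\le(k+1)^3+(k+1)^{3/2}\langle\bar c_k\rangle^{1/2}.$$
Since $\langle\bar c_k\rangle$ is finite, it is $\lesssim(k+1)^3$. The bounds on $\langle b_k\rangle$ and $\langle c_k\rangle$ follow. $\square$

### A.4 The whole cube

Let $\epsilon'=L\epsilon$ be the rescaled radius. If $2d\epsilon'>1$, the theorem follows from (5) with $\Lambda_\epsilon=1$. Otherwise choose $k\ge0$ so that $2d\epsilon'\le u=u_k<4d\epsilon'$.

Let $\Lambda=\Lambda_\epsilon(\theta)$ be the mean of $b_k+c_k$ over the $d$ coordinates. Lemma 3 gives the required bound on $\langle\Lambda_\epsilon\rangle$. Fix $\theta'$ with $\|\theta'-\theta\|_\infty\le\epsilon'$, and put
$$\omega=\delta+u^2\Lambda.$$
It remains to show that $D_m(\theta',z)\lesssim m\omega$ whenever $\|z-\theta\|_\infty\le\epsilon'$.

Any $v$ with $\|v\|_\infty\le\epsilon'$ can be written as $\sum_jt_jv^j$, where $v^j=\pm ue_j$ and $0\le t_j\le1/(2d)$. Put
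$$\tau=\sum_jt_j\le\tfrac12,\qquad f=w_v-\sum_jt_jw_{v^j},\qquad\chi_v=g_v-g_0-\sum_jt_j(g_{v^j}-g_0).$$
The terms $\phi_j$ in (6) cancel, and
$$f-Pf=G_v-(1-\tau)G_0-\sum_jt_jG_{v^j}-\chi_v+\rho_v-\sum_jt_j\rho_{v^j}. \tag{10}$$

For any occupation measure $\mu$ under $\theta'$, put $E=\mu G_0+\mu G_v$. Lemmas 1 and 2 and inequality (7) give $\|f\|^2\lesssim E+\omega+u\|w_v\|$. Using Lemma 2 again,
$$\|w_v\|\le\|f\|+\sum_jt_j\|w_{v^j}\|\lesssim\sqrt{E+\delta}+u\Lambda+\sqrt{u\|w_v\|}.$$
Thus $\|w_v\|\lesssim\sqrt{E+\delta}+u\Lambda$. Integrate (10), and bound the remainders by (7) and the estimates on $\|w_v\|$ and $\|w_{v^j}\|$. This gives
$$\mu G_v-(1-\tau)\mu G_0-\sum_jt_j\,\mu G_{v^j}=\chi_v+O\big(\omega+u\sqrt{\mu G_0+\mu G_v}\big). \tag{11}$$
Lemma 2 also gives
$$0\le\sum_jt_j\,\mu G_{v^j}\lesssim\omega+\mu G_0. \tag{12}$$

The number $\chi_v$ does not depend on $\mu$. We apply (11) and (12) to three policies, all run under $\theta'$, and use $u^2\le\omega$.

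1. For $\pi_\theta^*$ we have $\mu G_0=0$. Hence
$$\chi_v\ge\mu G_v-Cu\sqrt{\mu G_v}-C\omega\ge-C'\omega.$$
2. For $\pi_{\theta+v}^*$ we have $\mu G_v=0$. Hence
$$\chi_v\le-\tfrac12\mu G_0+Cu\sqrt{\mu G_0}+C\omega\le-\tfrac14\mu G_0+C'\omega.$$
With step 1, this shows that $|\chi_v|\lesssim\omega$ for every $v$ in the cube. It also shows that $\mu G_0\lesssim\omega$ for each policy $\pi^*_{\theta+v}$.
3. For $\pi_z^*$, step 2 gives $\mu G_0\lesssim\omega$. Apply (11) to this measure with $v=\theta'-\theta$. We obtain $\mu G_v\lesssim\omega+u\sqrt{\mu G_v}$, and so $\mu G_v\lesssim\omega$.

In step 3, $G_v$ is the gap function of the true parameter $\theta'$. The initial state was arbitrary, so $D_m(\theta',z)\lesssim m\omega$. Returning to the original units proves the theorem. $\square$

## B Appendix: Proofs of Theorems 2 and 3

Summing (2) along the trajectories of the learner and of $\pi_\theta^*$ gives
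$$\Big|R_n(\theta)-\mathbb E_\theta\sum_{t\le n}G_\theta(S_t,A_t)\Big|\le H. \tag{13}$$
For a bounded stopping time $T$, the same identity and optional stopping give $\mathbb E_\theta\sum_{t\le T}G_\theta\le\mathbb E_\theta T+H$. In particular, $D_n\le n+H$. Both two-phase rules therefore satisfy
$$R_n(\theta)\le2H+\mathbb E_\theta\big[T+\mathbf 1_{\{T<n\}}D_n(\theta,\hat\theta_T)\big]. \tag{14}$$

**Proof of (3).** Split according to the first $i\ge0$ for which the estimation error is at most $2^i\sigma/\sqrt t$. By Assumption 3,
$$\mathbb E_\theta D_m(\theta,\hat\theta_t)\le W_m(\theta,\sigma/\sqrt t)+\sum_{i\ge1}2e^{-4^{i-1}}W_m(\theta,2^i\sigma/\sqrt t).$$
Now average over $\theta$ and apply Theorem 1.

**Theorem 2(a).** If $T=n$, use $R_n\le n$. Otherwise insert (3) in (14).

**Theorem 2(b).** With probability at least $1-2/n$, we have $\theta\in\Delta_t$ for all $t\le n$. The complementary event contributes $O(H)$ to (14).

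On the first event, $\Delta_t$ lies within distance $2\epsilon_t$ of $\theta$. Hence
$$T\le t^*(\theta):=n\wedge\inf\{t\ge1:W_n(\theta,2\epsilon_t)\le t\}.$$
On the same event, $D_n(\theta,\hat\theta_T)\le T$ whenever $T<n$. It follows that $R_n(\theta)\lesssim H+t^*(\theta)$.

The worst-case bound now follows from (5). Inside a zone, $W_n(\theta,2\epsilon_t)=0$ as soon as $2\epsilon_t\le\varrho$, which gives the logarithmic bound.

For the average bound, take $C$ large enough and $CH\le t<n$. Theorem 1 and Markov's inequality give
$$\big\langle\mathbf 1_{\{t^*>t\}}\big\rangle\lesssim\min\{1,\ H\kappa^2n\log^3n/t^2\}.$$
Summing over $t$ gives $\langle t^*\rangle\lesssim H+\kappa\sqrt{Hn}\log^{3/2}n$.

**Theorem 3.** The tail bound on the estimator holds conditionally on the start of each period. We may thus apply (3) with $m=2^i$ and $t=2^{i-1}$. The period of length $2^i$, $i\ge1$, contributes $O(H\kappa^2i^2)$ to the average sum of gaps. Summing over $i\le\log_2n$ and using (13) proves the first claim.

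The expected sum of gaps is nondecreasing in $n$. By Markov's inequality and the Borel–Cantelli lemma, for almost every $\theta$ it is eventually at most $l^2\log^3n$ along the horizons $n=2^{2^l}$. Monotonicity gives the second claim. $\square$

## C Appendix: Proof of Theorem 4

The learner announces a guess for the bias of a coin. The prediction errors drive a family of filters, one at each dyadic scale. An error $x$ in the guess makes filter $j$ lose at least $jx^2/4$ per step, up to a bounded correction, for all $j$ up to about $\log_2(1/|x|)$. These losses add up to order $x^2\log^2(1/|x|)$. We make no attempt to optimize constants.

### C.1 The model

Let $\Theta=[0,1]$, $\Theta^+=[-1,2]$, $j_0=1024$ and $c_*=4^{-j_0}$. Whatever the actions, the observations $Y_t\in\{-1,1\}$ are independent with mean $c_*\theta$. For $j\ge j_0$, put
$$\gamma_j=j2^{-j},\qquad a_j=j^22^{-j}.$$
A state consists of a label $z\in\Theta^+$ and numbers $U_j\in[-1,1]$, $j\ge j_0$. There are two kinds of action.

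- **Reset to $z'\in\Theta^+$.** The reward is $-273$, and the next state is $(z',0)$.
- **Continue.** With $\xi=Y-c_*z$, the reward is $-\xi\sum_ja_jU_j$. The label is unchanged, and
$$U_j'=(1-\gamma_j^2)U_j+\gamma_j(1-U_j^2)\xi.$$

Since $|\xi|\le2$ and $\gamma_j\le1/4$, we have $|U_j'|\le|U_j|+4\gamma_j(1-|U_j|)\le1$. The initial state is $(-1,0)$, and $\pi_0$ resets to $-1$ in every slot.

The map $r\mapsto(r+273)/274$ puts the rewards in $[0,1]$; we compute before applying it. Assumption 2 holds with $L=1$. Estimate $\theta$ by dividing the mean observation by $c_*$ and projecting onto $\Theta$. By Hoeffding's inequality, Assumption 3 holds under every policy, with $\sigma=\sqrt2/c_*$.

### C.2 The cost of a wrong label

Put $\psi(x)=x^2\log^2(1/|x|)/16$, with $\psi(0)=0$. On the range $|x|\le3c_*$, this function increases with $|x|$ and is at most $1$.

**Lemma 4.** *For each $\theta\in\Theta^+$ there is a function $f$, with $|f|\le272$ and $f(z,0)=0$, such that*
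$$r_\theta+P_\theta f-f\le\begin{cases}-\psi(c_*(\theta-z))&\text{when continuing with label }z,\\-1&\text{when resetting.}\end{cases}$$

*Proof.* The inequality for resets follows from the two stated properties of $f$. For the other inequality, put $x=c_*(\theta-z)$. If $x=0$, take $f=0$. Otherwise choose $k$ with $64<2^k|x|\le128$, and note that $k\ge2j_0$. Define
$$f(z,U)=\sum_{j=j_0}^kf_j(U_j),\qquad f_j(U)=-\frac{xa_j}{\gamma_j^2}U+\frac{x^2a_j}{2\gamma_j^3}U^2.$$
For these $j$ we have $|x|/\gamma_j\le128/j\le1/8$ and $a_j/\gamma_j^2=2^j$. Hence $|f|\le\frac{17}{16}\sum_{j\le k}2^j|x|\le272$.

Fix $j\le k$ and omit the index. Since $\mathbb E\xi=x$,
$$\mathbb EU'-U=-\gamma^2U+\gamma x(1-U^2),$$
$$\mathbb EU'^2-U^2=(-2\gamma^2+\gamma^4)U^2+2(1-\gamma^2)\gamma xU(1-U^2)+\gamma^2(1-U^2)^2\,\mathbb E\xi^2.$$
The mean reward of this filter is $-xaU$. Adding the drift of $f_j$ gives
$$\frac{x^2a}\gamma\Big[-1+\frac{\gamma^2U^2}2+(1-\gamma^2)\frac x\gamma U(1-U^2)+\frac{(1-U^2)^2\,\mathbb E\xi^2}2\Big].$$
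As $\mathbb E\xi^2\le1+x^2$, the bracket is at most $-1+\frac1{32}+\frac18+\frac12+\frac{x^2}2\le-\frac14$. Also $a/\gamma=j$. The filters $j_0\le j\le k$ therefore contribute at most $-\frac3{32}k^2x^2$.

The remaining filters have total mean reward at most
$$|x|\sum_{j>k}j^22^{-j}\le2k^22^{-k}|x|\le\frac{k^2x^2}{32}.$$
The sum is at most $-k^2x^2/16\le-\psi(x)$. $\square$

We now verify Assumption 1, with $V_\theta^*=0$. On states with label $\theta$, set $h_\theta=0$. On the other states, let $h_\theta$ be the increasing limit of
$$h^0=-273,\qquad h^{i+1}=\max\{-273,\ r_\theta+P_\theta h^i\},$$
where $r_\theta$ and $P_\theta$ refer to continuing. By Lemma 4 and induction, $h^i\le f-1$.

Thus $h_\theta(z,0)\le-1$ for $z\ne\theta$. The best reset is to label $\theta$, and it has value $-273$. Equation (2) follows, with $\operatorname{sp}h_\theta\le544$. The policy $\pi_\theta^*$ resets only to label $\theta$, and it keeps that label once it has it.

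Let $Z_t$ be the label at time $t$. Put $\ell_t=1$ if the learner resets at time $t$, and $\ell_t=\psi(c_*(\theta-Z_t))$ otherwise. Summing Lemma 4 shows that every strategy satisfies
$$R_n(\theta)\ge\mathbb E_\theta\sum_{t\le n}\ell_t-C,\qquad\ell_t\ge\psi(c_*(\theta-Z_t)). \tag{15}$$

### C.3 The lower bounds

**Part (a).** Choose $z\in\Theta$ with $|z-\theta|=\epsilon$, and start $\pi_z^*$ at $(z,0)$. It always continues. By (13) and (15), $D_m(\theta,z)\ge m\psi(c_*\epsilon)-C$.

For the other parts, let $Z$ be any function of $t\ge1$ observations. Then
$$\int_\Theta\mathbb P_\theta(|Z-\theta|\le e)\,d\theta\le2e\sum_{y\in\{-1,1\}^t}\sup_\theta\mathbb P_\theta(y)\le8e\sqrt t. \tag{16}$$
The sum is Shtarkov's [17]. By Stirling's formula it is at most
$$2+\sum_{0<l<t}\sqrt{\frac t{2\pi l(t-l)}}\le4\sqrt t.$$
Randomized estimators obey (16) too, by conditioning on the random seed.

**Part (b).** Let $m=\lceil\sqrt n\log n\rceil$. We may assume $m\le n/2$. Draw $\theta$ uniformly, and let $\pi_Z^*$ be the policy selected at time $T$.

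If $\mathbb P(T>m)\ge1/4$, the resets contribute at least $m/4$ to (15). Otherwise, note that on $\{T\le m\}$ the value $Z$ is determined by the first $m$ observations. By (16), with probability at least $1/2$,
$$T\le m\qquad\text{and}\qquad|Z-\theta|>\frac1{32\sqrt m}.$$
After time $T$ the label is always $-1$ or $Z$. The sum in (15) therefore has mean at least
$$\frac n4\,\psi\Big(\frac{c_*}{32\sqrt m}\Big)\gtrsim\sqrt n\log n.$$

**Part (c).** Let $E\subset\Theta$ have measure $|E|>0$. Apply (16) to $Z_t$ with $e=|E|/(32\sqrt t)$. Then (15) gives
$$\int_ER_n(\theta)\,d\theta\ge\frac34|E|\sum_{t\le n}\psi\Big(\frac{c_*|E|}{32\sqrt t}\Big)-C\ge c|E|^3\log^3n-C. \tag{17}$$
Taking $E=\Theta$ proves the average bound.

The regret is bounded below by a constant. If the almost-everywhere claim failed, $R_n/\log^3n$ would thus tend to zero on a set of positive measure. By Egorov's theorem it would do so uniformly on a subset of positive measure, contradicting (17).

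### C.4 The two variants

**A finite MDP.** Fix $n$. Restrict the labels to multiples of $1/n$, and force a reset after $n$ consecutive continuing steps. Take as state the label and the observations since the last reset. This is a finite communicating MDP, so (2) has a solution [14, Chapter 8].

Lemma 4 still holds and gives $V_\theta^*\le0$. Using the label nearest to $\theta$ gives $V_\theta^*\ge-274/(n+1)$. Let $\bar h$ be the largest bias of a state just after a reset.

Resetting at once shows that $h_\theta\ge\bar h-273$. Conversely, follow $\pi_\theta^*$ through its next reset. This takes at most $n+1$ steps and, by Lemma 4, earns at most $544$ in expectation. Hence $h_\theta\le\bar h+544+274$, and the span is bounded independently of $n$.

Choose each $\pi_z^*$ so that all its resets use one maximizing label. Since $nV_\theta^*\ge-274$, inequality (15) and both averaged bounds follow as before.

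**The second model.** There is one state. Action $z\in\Theta^+$ has mean reward $1-(\theta-z)^2/9$ and gives a constant observation. One further action, used by $\pi_0$, earns $0$ and reveals a coin with mean $c_*\theta$. Assumptions 1–3 hold.

Let $m=\lceil\sqrt n\rceil$ and draw $\theta$ uniformly. If the learner requests more than $m$ coins with probability at least $1/4$, its average regret is at least $m/4$. Otherwise (16) applies in each slot. With probability at least $1/2$, the learner either requests a coin or plays a value farther than $1/(32\sqrt m)$ from $\theta$. Its average regret is then at least of order $n/m$. $\square$

## D Appendix: Proofs of Propositions 1 and 2

We use the vanishing discount theorem [15, Chapter V]. Suppose that the state space is countable, the action set is finite and the rewards are bounded. If the optimal discounted value has span at most $H$ for every discount factor, then (2) has a solution with span at most $H$.

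**Proof of Proposition 1.** On $\Theta^+$, all probabilities $p_k$ with $k\ge1$ lie in $[\eta/2,1-\eta/2]$, and $|\beta-\alpha|\le1-\eta$.

*Assumption 1.* A user starting from state $s'$ can imitate any policy started from $s$. It maintains a virtual information state and senses the channels that the policy requests. For each sensed channel, it generates a virtual observation from the real one by maximal coupling of the two Bernoulli laws. The virtual process then has the law of the policy started from $s$.

Each pair of observations agrees with probability at least $\eta$. After one agreement, the real and virtual states of that channel coincide forever. The expected number of disagreements is thus at most $N/\eta$, and each costs at most $1/M$. All discounted values therefore have span at most $N/(M\eta)$.

*Assumption 2.* Differentiating (1) gives
$$|\partial p_{k+1}|\le1+(1-\eta)|\partial p_k|.$$
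First derivatives are therefore at most $1/\eta$. Differentiating again gives
$$|\partial\partial'p_{k+1}|\le2/\eta+(1-\eta)|\partial\partial'p_k|,$$
so second derivatives are at most $2/\eta^2$. The same bounds hold at the fixed point.

The observation law is a product of Bernoulli laws. Its Fisher information in any coordinate is at most $4/\eta^3$, and $\sum_y|\partial_i\partial_jp|\le4/\eta^2$. The mean reward is affine in the $p_k$, with coefficients at most $1$. Hence $L=2\eta^{-3/2}$ suffices.

*Assumption 3.* After $t\ge2N$ slots, $\pi_0$ has recorded $l=\lfloor t/(2N)\rfloor\ge t/(4N)$ transitions of each channel. Given the earlier records, each transition starts from either state with probability at least $\eta$. Use the empirical transition frequencies, projected onto $[\eta,1-\eta]$.

Let $0<e\le1$. By the Azuma–Hoeffding inequality, fewer than $\eta l/2$ transitions start from $0$ with probability at most $\exp(-\eta^2l/2)$. Likewise, the centred sum of their outcomes exceeds $e\eta l/2$ in absolute value with probability at most $2\exp(-e^2\eta^2l/2)$. The same holds for transitions from $1$. A union bound gives
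$$\mathbb P_\theta(\|\hat\theta_t-\theta\|_\infty>e)\le6N\exp\big(-\eta^2te^2/(8N)\big).$$

Assumption 3 is trivial for $x^2<\log2$. For larger $x$, substitute $e=\sigma x/\sqrt t$; the bound is then at most $2\exp(-x^2)$. If $e>1$, which includes the case $t<2N$, the probability is zero. $\square$

**Proof of Proposition 2.** Take the history as the information state. Every predictive law of the hidden state has entries at least $\eta$.

*Assumption 1.* The optimal discounted value $J$ is a nonnegative convex function of the law of the hidden state. Let $\bar J$ be its supremum over laws with entries at least $\eta$. After one step every law is of this kind, so $J\le1+\bar J$ everywhere.

Any two such laws $b,b'$ satisfy $b=\eta b'+(1-\eta)b''$ for some law $b''$. By convexity,
$$\bar J\le\eta J(b')+(1-\eta)(1+\bar J).$$
Hence $\bar J-J(b')\le1/\eta$.

*Assumption 2.* Let $\zeta_t$ be the logarithm of the predictive law, up to an additive constant. Then
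$$\zeta_{t+1}(x')=\log\sum_{x:\,f(x,A_t)=Y_t}\exp\big(\zeta_t(x)+\log Q_\theta(x,A_t;x')\big).$$
Let $K(x',\cdot)$ be the probability vector proportional to the summands. Each row of $K$ dominates $\eta$ times the posterior law of $X_t$. So $K$ contracts spans by a factor $1-\eta$.

A first derivative of $\zeta_{t+1}(x')$ is the $K(x',\cdot)$-mean of the corresponding derivative of the exponent. A second derivative is the mean of the second derivative of the exponent, plus a covariance of first derivatives. On a compact neighbourhood of $\Theta$, with $C$ depending on the model,
$$\operatorname{sp}\partial_j\zeta_{t+1}\le(1-\eta)\operatorname{sp}\partial_j\zeta_t+C,$$
$$\operatorname{sp}\partial_i\partial_j\zeta_{t+1}\le(1-\eta)\operatorname{sp}\partial_i\partial_j\zeta_t+C(1+\operatorname{sp}\partial_i\zeta_t)(1+\operatorname{sp}\partial_j\zeta_t).$$
These spans are therefore bounded uniformly over histories. It follows that the logarithm of the predictive probability of any nonempty set of hidden states has uniformly bounded first and second derivatives. This gives Assumption 2 for $L$ large enough. $\square$
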